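# Axiomatizing α-Maxmin Preferences as Max-Plus-Min Units

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the α-maxmin model of choice under ambiguity, which values an act by a weighted average of its worst and best expected utility over one set of priors. In the standard Anscombe–Aumann framework the model has been axiomatized for $\alpha\ne1/2$, and the remaining case has been open. At $\alpha=1/2$ the criterion adds a maximum and a minimum with shared weights, as does the Max-Plus-Min unit of morphological neural networks. We adapt the offset construction that makes this unit universal and use it to show that the usual kinds of axioms cannot succeed. On a finite state space with at least three states, no finite list of first-order axioms characterizes α-maxmin preferences. Across state spaces, neither does any condition on boundedly many acts and their linear combinations. We then give one axiom, on finite sequences of hedges, that characterizes the model for each $\alpha\in(0,1]$ on every state space. For three states we also obtain a closed-form test at $\alpha=1/2$.

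## 1 Introduction

A model of choice is usually justified by axioms on preferences that are equivalent to it. This raises a question for any model in wide use: which observable conditions characterize it, and how simple can they be?

The α-maxmin expected utility (α-MEU) model goes back to Hurwicz (1951) and is a standard model of ambiguity. Gilboa and Schmeidler (1989) axiomatized its pessimistic extreme $\alpha=1$. Ghirardato, Maccheroni and Marinacci (2004) allowed general $\alpha$, but tied the set of priors to a relation derived from the preference. On finite state spaces this leaves only the two extremes (Eichberger et al., 2011). Later characterizations add structure: a second preference relation (Frick et al., 2022), a symmetric product state space (Klibanoff et al., 2022), or objectively imprecise lotteries (Hill, 2023).

The closest work is that of Hartmann (2023), who axiomatized the model in the standard framework for each $\alpha\neq1/2$. To our knowledge, the case $\alpha=1/2$, and with it the model as a whole, has remained open. At this value the worst and best expected utility can no longer be recovered from the preference.

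Our approach comes from morphological neural networks. Fotopoulos and Maragos (2025) proposed the Max-Plus-Min (MPM) unit, which adds a maximum and a minimum over the same weighted inputs. They showed that sharing the weights costs no expressivity. If one group of inputs is shifted by a large constant $+C$ and another by $-C$, the maximum sees only the first group, the minimum sees only the second, and the shifts cancel. We carry this construction over to sets of priors. The expressivity that is useful in a network then becomes an obstruction to axiomatization.

**Contributions.**

- We show that on any finite state space with at least three states, α-MEU has no finite first-order axiomatization, whether $\alpha$ equals $1/2$ or is left unspecified (Theorem 2).
- For every $k$, we construct a preference that is not α-MEU for any $\alpha$ but is $\frac12$-MEU on every $k$-dimensional space of acts (Theorem 3).
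- We give a single additional axiom that characterizes α-MEU for each $\alpha\in(0,1]$, including $1/2$. It also identifies a greatest set of priors (Theorem 4).
- For three states, we reduce $\frac12$-MEU to a symmetry condition and three inequalities, and obtain a least set of priors (Theorem 5).

## 2 Prerequisites

**Acts and preferences.** We use the framework of Anscombe and Aumann (1963). Let $\Omega$ be a set of states with an algebra of events $\Sigma$, and let $X$ be a convex set of outcomes. An *act* is a measurable map $f:\Omega\to X$ with finitely many values. Outcomes are identified with constant acts, and acts are mixed state by state. Let $B_0$ be the space of measurable real functions with finitely many values. A functional $I:B_0\to\mathbb R$ is *constant-linear* if $I(a\varphi+b)=aI(\varphi)+b$ for all $a\ge0$ and $b\in\mathbb R$.

A preference $\succsim$ on acts is *invariant biseparable* if it satisfies the axioms of Gilboa and Schmeidler other than uncertainty aversion. These are weak order, certainty independence, Archimedean continuity, monotonicity and non-degeneracy. We use them only through the following result.

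**Fact 1** (Ghirardato et al., 2004, Lemma 1). *A preference is invariant biseparable if and only if it is represented by $f\mapsto I(u\circ f)$, where $u:X\to\mathbb R$ is affine and nonconstant and $I$ is monotone and constant-linear. The functional $I$ is unique.*

**Sets of priors.** A *prior* is a finitely additive probability $p$, and $p\varphi$ denotes expectation. A *set of priors* is always nonempty, convex and weak\* compact. We write
$$m_P(\varphi)=\min_{p\in P}p\varphi,\qquad M_P(\varphi)=\max_{p\in P}p\varphi,\qquad \operatorname{mid}_P=\tfrac12(m_P+M_P).$$

**Fact 2** (Gilboa and Schmeidler, 1989). *Let $m$ be constant-linear and superadditive, with $m(\varphi)\ge\min\varphi$ for all $\varphi$. Then $m=m_P$ for $P=\{p: p\varphi\ge m(\varphi)\text{ for all }\varphi\}$.*

**Definition 1** (α-MEU). An invariant biseparable preference, or its functional $I$, is *α-MEU* if $I=\alpha m_P+(1-\alpha)M_P$ for some set of priors $P$.

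Every $\frac12$-MEU functional is *odd*, meaning that $I(-\varphi)=-I(\varphi)$.

**Definition 2** (First-order axiom). Let $\Omega=\{1,\dots,d\}$ and let $X=[0,1]$ be the lotteries over two prizes, so that acts are points of $[0,1]^d$. A *first-order axiom* is a sentence built from polynomial inequalities and statements $f\succsim g$, using Boolean connectives and quantifiers over real numbers.

Such a sentence may quantify, universally or existentially, over acts, mixture weights and $\alpha$. All the axioms of Gilboa and Schmeidler are of this form, and so is any finite conjunction of first-order axioms.

## 3 Axioms for α-maxmin preferences

We first examine the kinds of axioms that suffice for $\alpha\ne1/2$ and show that they fail at $\alpha=1/2$. We then present our axiom. The proofs are in Appendices A and B.

**Unequal weights.** If $\alpha\neq1/2$, the values $I(\varphi)$ and $I(-\varphi)$ determine $m_P(\varphi)$. We record this known observation for comparison.

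**Proposition 1.** *Let $\alpha\ne1/2$, let $I$ be monotone and constant-linear, and put*
$$m(\varphi)=\frac{\alpha I(\varphi)+(1-\alpha)I(-\varphi)}{2\alpha-1}.$$
*Then $I$ is α-MEU if and only if $m(\varphi+\psi)\ge m(\varphi)+m(\psi)$ and $m(\varphi)\ge\min\varphi$ for all $\varphi,\psi$.*

This test is first-order, and it involves only two acts and their linear combinations at a time. Both features are lost at $\alpha=1/2$.

**Equal weights.** A prior has no additive weight to which a constant $\pm C$ could be attached. We therefore use a linear form $\pm s$ as the offset, which amounts to moving probability between states. For finite $\Omega$ and a reference prior $p^\circ$, define the seminorm
$$\|\varphi\|_\circ=\min_{c\in\mathbb R}\,p^\circ|\varphi-c|.$$

**Theorem 1** (Offset construction). *Let $E$ be a linear subspace of $\mathbb R^\Omega$. Let $G,H$ be seminorms and $s$ a linear form on $E$ such that*
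$$|G-H|\le|s|\qquad\text{and}\qquad 2\max(G,H)+|s|\le\|\cdot\|_\circ\quad\text{on }E.$$
*Then there is a set of priors $P$ with*
$$\operatorname{mid}_P(\varphi)=p^\circ\varphi+\operatorname{sign}(s(\varphi))\,\bigl(G(\varphi)-H(\varphi)\bigr)\qquad\text{for all }\varphi\in E.$$

One set of priors can thus express a difference of two convex functions. Since probabilities cannot be negative, the two functions must be small. Their difference may look simple everywhere and still have no small decomposition. The next two theorems exploit this in different ways.

**First-order axioms.** In one dimension, the size of a decomposition depends on the number of kinks, which a first-order sentence cannot count.

**Theorem 2.** *Let $d\ge3$. Every first-order axiom that holds for all $\frac12$-MEU preferences on $d$ states also holds for some invariant biseparable preference that is not α-MEU for any $\alpha\in[0,1]$.*

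Hence neither "$\frac12$-MEU" nor "α-MEU for some $\alpha$" has a finite first-order axiomatization. The bound $d\ge3$ is sharp. On two states a constant-linear $I$ has at most two linear pieces, so it is concave or convex, and it is linear if it is odd.

Results of this type go back to Scott and Suppes (1958), who considered universal axioms for measurement on finite structures. Theorem 2 allows any alternation of quantifiers.

**Axioms of bounded dimension.** One could give up first-order form and allow, for example, a condition on total variation along a segment of acts. This does not help in general.

**Theorem 3.** *Let $k\ge2$, and suppose that $\Omega$ can be partitioned into $2^{48k+109}+2$ nonempty events. There is a monotone constant-linear $I$ such that:*

1. *on each linear subspace of $B_0$ of dimension at most $k$, $I$ coincides with some $\frac12$-MEU functional;*
2. *$I$ is not α-MEU for any $\alpha\in[0,1]$.*

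This $I$ satisfies every necessary condition that is checked one $k$-dimensional subspace at a time, whatever its logical form. If $\Sigma$ is infinite, the theorem applies for every $k$.

**Our proposal.** In view of these results, we let the axiom refer to finite sequences of acts of any length. Its basic step is a weighted version of the complementary acts of Siniscalchi (2009), on which Hartmann (2023) also builds.

**Definition 3** (Hedge and derivation). Fix $\alpha\in(0,1]$. An act $g$ is an *α-hedge* of $f$ if there is an outcome $y\sim f$ with
$$(1-\alpha)f(\omega)+\alpha g(\omega)\sim y\qquad\text{for all }\omega.$$
A *derivation from* an outcome $x$ is a finite sequence of acts in which every term satisfies one of the following:

1. all its outcomes are at least as good as $x$;
2. it is a mixture of two earlier terms;
3. it is an α-hedge of an earlier term, or an earlier term is an α-hedge of it.

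**Axiom $\mathrm H_\alpha$** (No sure loss from hedging). *If a derivation from $x$ ends in a constant act $y$, then $y\succsim x$.*

At $\alpha=1/2$, the hedge of an act is its reflection about its own certainty equivalent. The axiom then says that reflecting and mixing acts that guarantee $x$ never produces a sure outcome worse than $x$.

**Setting 1: arbitrary state spaces.**

**Theorem 4.** *Let $\alpha\in(0,1]$. An invariant biseparable preference is α-MEU if and only if it satisfies $\mathrm H_\alpha$. In that case, among the sets of priors that represent it with weight $\alpha$, one contains all the others.*

For $\alpha=1$, the axiom is therefore equivalent to uncertainty aversion, given the other axioms. The value $\alpha=0$ is covered by Proposition 1.

**Setting 2: three states.** Let $\Omega=\{1,2,3\}$. Let $e(t)$, for $t\in\mathbb R/2\pi\mathbb Z$, traverse the unit circle of the plane $\varphi_1+\varphi_2+\varphi_3=0$ at unit speed. For almost every $t$ the gradient $\gamma(t)=\nabla I(e(t))$ exists. It is the probability vector that the decision maker applies locally at $e(t)$.

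Let $\operatorname{Var}(\gamma_\omega)$ be the total variation norm of the distributional derivative of $\gamma_\omega$. It is infinite if that derivative is not a measure.

**Theorem 5.** *On three states, a monotone constant-linear $I$ is $\frac12$-MEU if and only if it is odd and*
$$\operatorname{Var}(\gamma_\omega)\le4\,I(\mathbf 1_\omega)\qquad\text{for }\omega=1,2,3.$$
*In that case one of the sets $P$ with $I=\operatorname{mid}_P$ is contained in all the others.*

## 4 Examples

We work in utility units, where the $\frac12$-hedge of $\varphi$ is $2I(\varphi)-\varphi$.

**Mean and median.** On three states, let $I=(1-\lambda)\,\text{mean}+\lambda\,\text{median}$ with $\lambda\in[0,1]$. This functional is odd and $I(\mathbf 1_\omega)=(1-\lambda)/3$. Each $\gamma_\omega$ has four jumps of size $\lambda$. By Theorem 5, $I$ is $\frac12$-MEU exactly when $\lambda\le1/4$.

The axiom finds the same threshold. Put $c=2(1-\lambda)/3$. The functions derivable from $0$ form a convex cone (Appendix B). If it contains $\mathbf 1_\omega-b$ for all $\omega$, it contains the hedges $c-b-\mathbf 1_\omega$. Adding two of these gives $\mathbf 1_{\omega'}-(2b+1-2c)$, where $\omega'$ is the third state. Starting from $b_0=0$, after $j$ rounds we reach
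$$b_j=(2^j-1)(4\lambda-1)/3.$$
Averaging over the states gives the constant $1/3-b_j$, which violates the axiom once $b_j>1/3$.

| Rounds $j$ | 1 | 2 | 3 | 4 | $\to\infty$ |
|---|---|---|---|---|---|
| Violation for $\lambda$ above | $1/2$ | $1/3$ | $2/7$ | $4/15$ | $1/4$ |

**Expected utility.** If $I(\varphi)=p\varphi$ on a finite state space, then $I=\operatorname{mid}_P$ exactly when $P$ is symmetric about $p$. The greatest set consists of all priors $q\le2p$, and the least is $\{p\}$.

## 5 Conclusion

We viewed the $\frac12$-MEU criterion as a Max-Plus-Min unit. The offset construction shows that it can express any sufficiently small difference of seminorms dominated by a linear form. This rules out both finite first-order axiomatizations and axioms of bounded dimension. An axiom on finite sequences of hedges does characterize the model, for every positive $\alpha$. The negative results concern a single preference in the standard framework, so they are consistent with the characterizations that use additional structure. We do not know whether the exponential number of states in Theorem 3 is necessary.

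## Organization of the appendix

- Appendix A proves Proposition 1, the offset construction (Theorem 1), and the two impossibility results (Theorems 2 and 3).
- Appendix B proves the two characterizations (Theorems 4 and 5).

## A Results on previous kinds of axioms

**Proof of Proposition 1.** If $I=\alpha m_P+(1-\alpha)M_P$, then $I(-\varphi)=-\alpha M_P(\varphi)-(1-\alpha)m_P(\varphi)$. Substitution gives $m=m_P$, which has both properties.

Conversely, $m$ is constant-linear, so the two properties and Fact 2 give $m=m_P$ for some $P$. Then
$$\alpha m_P(\varphi)+(1-\alpha)M_P(\varphi)=\alpha m(\varphi)-(1-\alpha)m(-\varphi)=I(\varphi).\qquad\square$$

All our counterexamples are odd. By the following lemma, it suffices to show that they are not $\frac12$-MEU.

**Lemma A.1.** *An odd functional that is α-MEU for some $\alpha$ is $\frac12$-MEU.*

*Proof.* We have $0=I(\varphi)+I(-\varphi)=(1-2\alpha)(M_P(\varphi)-m_P(\varphi))$. So $\alpha=1/2$ or $M_P=m_P$, and in both cases $I=\operatorname{mid}_P$. $\square$

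### A.1 The offset construction

We build one group of priors for $G$ and one for $H$, and shift them by $+s$ and $-s$. This follows the last layer in the universality proof of Fotopoulos and Maragos (2025).

**Proof of Theorem 1.** Consider two sets of linear forms on $E$:
$$D_+=\{2\ell+s:\ |\ell|\le G\},\qquad D_-=\{2\ell-s:\ |\ell|\le H\}.$$
Every member is bounded in absolute value by $\|\cdot\|_\circ$. By the Hahn–Banach theorem it extends to a form $\lambda$ on $\mathbb R^\Omega$ with the same bound. Then $\lambda(\mathbf 1)=0$, and for $\varphi\ge0$ we have $\lambda(\varphi)\ge-\|\varphi\|_\circ\ge-p^\circ\varphi$. So $p^\circ+\lambda$ is a prior. Let $P$ be the closed convex hull of these priors.

Fix $\varphi\in E$ and evaluate $G,H,s$ at $\varphi$. A seminorm is the maximum of the linear forms it dominates. Hence the values of $D_+$ fill the interval $[-2G+s,\,2G+s]$, and those of $D_-$ fill $[-2H-s,\,2H-s]$.

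If $s\ge0$, then $|G-H|\le s$ shows that the overall maximum is $2G+s$ and the overall minimum is $-2H-s$. Their average is $G-H$, which vanishes when $s=0$. If $s<0$, they are $2H-s$ and $-2G+s$, with average $H-G$. $\square$

### A.2 First-order axioms

Let $\Omega=\{1,\dots,d\}$ with $d\ge3$, and let $p^\circ$ be uniform. Put $x=\varphi_1-\varphi_3$ and $s=\varphi_2-\varphi_3$. For a finite set $A\subset(0,1)$, let $\tau_A(t)$ be the distance from $t$ to $(-\infty,0]\cup A\cup[1,\infty)$. Define
$$I_{A,\varepsilon}(\varphi)=p^\circ\varphi+\varepsilon\,s\,\tau_A(x/s),$$
where the last term is $0$ when $s=0$.

**Lemma A.2.** *Let $|A|=n$ and $0<\varepsilon\le1/d$.*

1. *$I_{A,\varepsilon}$ is monotone, constant-linear and odd.*
2. *If $\varepsilon d(2n+3)\le1$, it is $\frac12$-MEU.*
3. *If $4\varepsilon(n+1)>1$, it is not α-MEU for any $\alpha$.*

*Proof.* (1) Constant-linearity and oddness follow from the formula. The function $s\,\tau_A(x/s)$ is continuous and piecewise linear. Its pieces are $0$ and
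$$\pm(x-as)=\pm\bigl(\varphi_1-a\varphi_2-(1-a)\varphi_3\bigr),\qquad a\in A\cup\{0,1\}.$$
All their coefficients lie in $[-1,1]$. Since $\varepsilon\le1/d$, every piece of $I_{A,\varepsilon}$ has nonnegative coefficients, which gives monotonicity.

(2) List $A\cup\{0,1\}$ as $a_0<\dots<a_{n+1}$, and let $c_j=(a_j+a_{j+1})/2$. Define the seminorms
$$G=\sum_{j=0}^n\frac{|x-a_js|+|x-a_{j+1}s|}{2},\qquad H=\sum_{j=0}^n|x-c_js|.$$
At $s=1$, the difference of the $j$-th terms is the tent function on $[a_j,a_{j+1}]$. Hence $G-H=|s|\,\tau_A(x/s)$, which lies between $0$ and $|s|$.

Any two coordinates of $\varphi$ differ by at most $d\|\varphi\|_\circ$. So $|s|$ and each $|x-as|$ with $a\in[0,1]$ are at most $d\|\varphi\|_\circ$. It follows that
$$2\max(G,H)+|s|\le d(2n+3)\|\varphi\|_\circ.$$
Theorem 1 applies to $\varepsilon G,\varepsilon H,\varepsilon s$ on $E=\mathbb R^\Omega$.

(3) Suppose that $I_{A,\varepsilon}=\operatorname{mid}_P$, and restrict to the line $\varphi^t=(t,1,0,\dots,0)$. Then
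$$m_P(\varphi^t)+M_P(\varphi^t)=2(t+1)/d+2\varepsilon\tau_A(t).$$
At each $c_j$ the slope of the right side drops by $4\varepsilon$. Since $M_P(\varphi^t)$ is convex, the slope of $m_P(\varphi^t)$ drops there by at least $4\varepsilon$. But $m_P(\varphi^t)$ is concave with slopes in $[0,1]$, so $4\varepsilon(n+1)\le1$. Lemma A.1 completes the proof. $\square$

We use two published results from logic.

**Fact A.3** (Natural-active collapse; Benedikt and Libkin, 2000; see also Libkin, 2004, Chapter 13). *Let $\Psi(z)$ be a first-order formula over the ordered field of reals with an extra unary predicate $A$. There is a formula*
$$Q_1y_1\in A\ \cdots\ Q_ry_r\in A\quad\chi(z,y_1,\dots,y_r)\tag{1}$$
*that is equivalent to $\Psi(z)$ for all real $z$ and all nonempty finite $A$. Here each $Q_i$ is $\forall$ or $\exists$, and $\chi$ is a Boolean combination of polynomial inequalities.*

**Fact A.4** (Libkin, 2004, Chapter 3). *Any two finite linear orders with at least $2^r$ elements satisfy the same first-order sentences of quantifier rank at most $r$.*

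The Ramsey argument that connects these facts is a standard method in the theory of constraint databases (Benedikt et al., 1998).

**Proof of Theorem 2.** Let $\sigma$ be a first-order axiom that holds for all $\frac12$-MEU preferences. The relation $I_{A,\varepsilon}(f)\ge I_{A,\varepsilon}(g)$ is first-order definable from $A$ and $\varepsilon$, because the distance to a set is. Substituting it for $f\succsim g$ in $\sigma$ gives a formula $\Psi(\varepsilon)$. Write this formula in the form (1). The number $r$ depends on neither $A$ nor $\varepsilon$.

Now fix $n=2^r$ and $\varepsilon=1/(d(2n+3))$. An $r$-tuple of reals has finitely many possible order types, ties included. Apply the infinite Ramsey theorem once for each type. This gives an infinite $Y\subset(0,1)$ such that, for $y\in Y^r$, the truth of $\chi(\varepsilon,y)$ depends only on the order type of $y$.

For $A\subset Y$, formula (1) is therefore a fixed sentence of quantifier rank $r$ about the linear order $(A,<)$. By Fact A.4, it has the same truth value for all finite $A\subset Y$ with $|A|\ge n$.

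For $|A|=n$ it is true, by Lemma A.2(2). So it is also true when $|A|\ge\max(n,1/\varepsilon)$. For such an $A$, the preference represented by $I_{A,\varepsilon}$ satisfies $\sigma$. By parts (1) and (3) of Lemma A.2, it is invariant biseparable and is not α-MEU for any $\alpha$. $\square$

### A.3 Axioms of bounded dimension

The idea is to feed Theorem 1 a bounded quadratic form on an $\ell_1$ space. On a subspace of small dimension, the form is a difference of small convex functions. On the whole space it is not, because it oscillates along a long dyadic martingale. This obstruction is known from the work of Kalton, Konyagin and Veselý (2008). We need one lemma to make the form homogeneous of degree one.

**Lemma A.5.** *Let $a$ be a seminorm on a normed space, with $a(x)^2\le\Lambda\|x\|^2$ for some $\Lambda>0$. Put $\Phi_a(x)=a(x)^2/\|x\|+\Lambda\|x\|$ and $\Phi_a(0)=0$. Then $\Phi_a$ is a seminorm and $\Phi_a\le2\Lambda\|\cdot\|$.*

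*Proof.* Only subadditivity needs an argument, and we may assume that $x$, $x'$ and $x+x'$ are nonzero. The function $\Theta(v,r)=v^2/r+\Lambda r$ is subadditive on $\{v\ge0,\ r>0\}$ by the Cauchy–Schwarz inequality. It is nondecreasing in $v$, and it is nondecreasing in $r$ for $r\ge v/\sqrt\Lambda$. Hence
$$\begin{aligned}\Phi_a(x+x')&\le\Theta\bigl(a(x+x'),\|x\|+\|x'\|\bigr)\\&\le\Theta\bigl(a(x)+a(x'),\|x\|+\|x'\|\bigr)\le\Phi_a(x)+\Phi_a(x').\qquad\square\end{aligned}$$

**Proof of Theorem 3.** Put $\varepsilon=1/(12k+27)$ and $N=48k+109$, so that $\varepsilon N>4$. We first treat the state space $\Omega=\{0,1\}^N\cup\{o,*\}$.

*Construction.* Let $p^\circ$ give mass $1/3$ to each of $o$ and $*$, and spread the rest uniformly over $\{0,1\}^N$. For $\varphi\in\mathbb R^\Omega$ and $v\in\{0,1\}^N$, put
$$s=\varphi_*-\varphi_o,\qquad x_v=\varphi_v-\varphi_o,\qquad\|x\|=2^{-N}\sum_v|x_v|.$$
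The triangle inequality gives $\|x\|\le3\|\varphi\|_\circ$ and $|s|\le3\|\varphi\|_\circ$.

Let $\kappa(v,v')$ be the length of the longest common prefix of $v$ and $v'$, and define
$$q(x)=4^{-N}\sum_{v,v'}(-1)^{\kappa(v,v')}x_vx_{v'},\qquad V(x)=\|x\|+\frac{q(x)}{\|x\|},\qquad V(0)=0.$$
Since $|q(x)|\le\|x\|^2$, we have $0\le V(x)\le2\|x\|$. Our functional is
$$I(\varphi)=p^\circ\varphi+\varepsilon\operatorname{sign}(s)\min\bigl(V(x),|s|\bigr).$$
It is constant-linear and odd.

*Part 1.* Let $\dim E\le k$. The image of $E$ under $\varphi\mapsto x$ also has dimension at most $k$. By John's theorem (John, 1948), it carries a Euclidean norm $b$ with $\|x\|\le b(x)\le\sqrt k\,\|x\|$. On this image the quadratic form $q+b^2$ is nonnegative. So it equals $a^2$ for a seminorm $a$ with $a^2\le(k+1)\|x\|^2$.

Apply Lemma A.5 to $a$ and $b$ with $\Lambda=k+1$. Then $V=(\Phi_a+\|x\|)-\Phi_b$. Define seminorms on $E$ by
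$$G=\Phi_a+\|x\|+|s|,\qquad H=\max\bigl(\Phi_a+\|x\|,\ \Phi_b+|s|\bigr).$$
We have $G-H=\min(|s|,V)$, which lies between $0$ and $|s|$. Moreover,
$$2\max(G,H)+|s|=2G+|s|\le(4k+6)\|x\|+3|s|\le(12k+27)\|\varphi\|_\circ.$$
Theorem 1, applied to $\varepsilon G,\varepsilon H,\varepsilon s$, gives a set $P$ with $I=\operatorname{mid}_P$ on $E$.

Any two functions lie in a subspace of dimension at most $2\le k$, so this also shows that $I$ is monotone.

*Part 2.* For a binary word $w$ of length $j\le N$, define $\varphi^w$ as follows. It equals $0$ at $o$ and $2$ at $*$. It equals $2^j$ at the words extending $w$ and $0$ at the other words. Then $\varphi^w\ge0$, and at $\varphi^w$ we have $\|x\|=1$, $s=2$ and $p^\circ\varphi^w=1$. For $j<N$,
$$\varphi^w=\tfrac12(\varphi^{w0}+\varphi^{w1}).$$

The value of $q$ at $\varphi^w$ is the mean of $(-1)^{\kappa(v,v')}$ over independent uniform extensions $v,v'$ of $w$. It depends only on $j$, and we call it $q_j$. Thus
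$$I(\varphi^w)=1+\varepsilon(1+q_j)\le2.$$
Conditioning on the next letter gives $q_j=\frac12(-1)^j+\frac12q_{j+1}$, with $q_N=(-1)^N$. Put $r_j=(-1)^jq_j$. Then $r_N=1$ and $r_j=(1-r_{j+1})/2$, so every $r_j$ lies in $[0,1]$. Therefore
$$|q_{j+1}-q_j|=\tfrac12(1+r_{j+1})\ge\tfrac12.$$

Suppose that $I=\operatorname{mid}_P$ everywhere, and let $W=\frac12(M_P-m_P)\ge0$. Both $W+I=M_P$ and $W-I=-m_P$ are convex. Hence
$$\frac{W(\varphi^{w0})+W(\varphi^{w1})}2-W(\varphi^w)\ \ge\ \left|\frac{I(\varphi^{w0})+I(\varphi^{w1})}2-I(\varphi^w)\right|\ \ge\ \frac\varepsilon2.$$
Start at the empty word and repeatedly pass to the child with larger $W$. This leads to a word $w$ of length $N$ with $W(\varphi^w)\ge\varepsilon N/2>2$. Then $m_P(\varphi^w)=I(\varphi^w)-W(\varphi^w)<0$, which is impossible because $\varphi^w\ge0$. By Lemma A.1, $I$ is not α-MEU for any $\alpha$.

*General state spaces.* Choose one point in each cell of the partition, and apply the functional above to the values of $\varphi$ at these points. Part 1 carries over, with priors supported on the chosen points. A global α-MEU representation would restrict to the functions that are constant on cells, contradicting Part 2. $\square$

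## B The proposed conditions characterize α-maxmin preferences

We first prove Theorem 4. The derivable functions form a cone, and the axiom keeps negative constants out of it. The cone then defines a lower expectation, as in the natural extension of Walley (1991). Closure under hedges in both directions forces this lower expectation to be the worst-case part of $I$.

**Proof of Theorem 4.** Define
$$R\varphi=\frac{I(\varphi)-(1-\alpha)\varphi}{\alpha}.$$
Every act has a certainty equivalent, since $\min\varphi\le I(\varphi)\le\max\varphi$ and $u(X)$ is an interval. So $g$ is an α-hedge of $f$ exactly when $u\circ g=R(u\circ f)$. Constant-linearity gives
$$R(a\varphi+b)=aR\varphi+b\qquad(a\ge0,\ b\in\mathbb R).\tag{2}$$
For every set of priors $P$ we have $\alpha\,m_P(R\varphi)=I(\varphi)-(1-\alpha)M_P(\varphi)$. Consequently,
$$I=\alpha m_P+(1-\alpha)M_P\quad\Longleftrightarrow\quad m_P\circ R=m_P.\tag{3}$$

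*Necessity.* Suppose that $P$ represents the preference. We claim that every term $f$ of a derivation from $x$ satisfies $m_P(u\circ f)\ge u(x)$. This is clear for rule 1. Rule 2 preserves it because $m_P$ is concave, and rule 3 preserves it by (3). For a constant act $y$, the claim says that $y\succsim x$.

*Sufficiency.* Normalize $u$ so that there are outcomes $x_\pm$ with $u(x_\pm)=\pm1$. For $t\in[-1,1]$, put $\xi(t)=\frac{1+t}2x_++\frac{1-t}2x_-$. The map $\xi$ is affine and $u(\xi(t))=t$.

Call a finite sequence in $B_0$ a *numerical derivation* if each term is nonnegative, or is a convex combination of two earlier terms, or is an image or preimage under $R$ of an earlier term. Let $K$ be the set of all terms of numerical derivations. It is convex, it contains the nonnegative functions, and $\varphi\in K$ if and only if $R\varphi\in K$. By (2), a positive multiple of a numerical derivation is again one. So $K$ is a convex cone.

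The cone $K$ contains no negative constant. Otherwise, scale a derivation of such a constant until all its terms take values in $[-1,1]$, and compose each term with $\xi$. The result is a derivation from $\xi(0)$ that ends in a strictly worse constant act, contrary to $\mathrm H_\alpha$.

Define
$$m(\varphi)=\sup\{c\in\mathbb R:\ \varphi-c\in K\}.$$
Clearly $m(\varphi)\ge\min\varphi$. If $\varphi-c\in K$, then adding the nonnegative function $\max\varphi-\varphi$ shows that the constant $\max\varphi-c$ lies in $K$. Hence $m(\varphi)\le\max\varphi$.

Since $K$ is a convex cone, $m$ is constant-linear and superadditive. By Fact 2, $m=m_{P^*}$ for
$$P^*=\{p:\ p\varphi\ge m(\varphi)\text{ for all }\varphi\}.$$
By (2), $\varphi-c\in K$ if and only if $R\varphi-c\in K$. So $m\circ R=m$, and (3) shows that $P^*$ represents the preference.

*The greatest set.* If $P$ is any set representing the preference with weight $\alpha$, the induction used for necessity gives $m_P\ge0$ on $K$. Hence $m_P\ge m$, which means that $P\subseteq P^*$. $\square$

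For three states we use the classical calculus of planar support functions (Schneider, 2014). A continuous positively homogeneous function $F$ on the plane is convex if and only if its *trace* $h(t)=F(e(t))$ satisfies $h+h''\ge0$ as a distribution.

**Proof of Theorem 5.** Oddness is necessary, so assume that $I$ is odd. Call $W:\mathbb R^3\to\mathbb R$ *admissible* if it is continuous, even, positively homogeneous and unchanged by adding constants, and if $I+W$ is convex.

If $I=\operatorname{mid}_P$, then $W=M_P-I$ is admissible. Conversely, for admissible $W$, the function $I+W$ is the support function of a compact convex set of vectors with coordinate sum $1$. The average of the maximum and the minimum over this set is the odd part of $I+W$, which is $I$. The set consists of priors exactly when $(I+W)(-\mathbf 1_\omega)\le0$ for all $\omega$, that is, when
$$W(\mathbf 1_\omega)\le I(\mathbf 1_\omega)\qquad(\omega=1,2,3).\tag{4}$$
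It therefore suffices to find the least admissible $W$.

Let $i$ and $w$ be the traces of $I$ and $W$, and put $\mu=i+i''$ and $\nu=w+w''$. The shift $t\mapsto t+\pi$ changes the sign of $\mu$ and preserves $\nu$. So $I+W$ is convex exactly when $\nu+\mu\ge0$ and $\nu-\mu\ge0$. This holds exactly when $\mu$ and $\nu$ are measures with $\nu\ge|\mu|$.

For a finite $\pi$-periodic measure $\nu$ on the circle, define
$$W_\nu(\varphi)=\frac14\int|\langle\varphi,e'(t)\rangle|\,d\nu(t).$$
Its trace at $\theta$ is $\frac14\int|\sin(\theta-t)|\,d\nu(t)$. Since
$$(1+\partial_\theta^2)\,|\sin(\theta-t)|=2\delta_t+2\delta_{t+\pi},$$
this trace solves $w+w''=\nu$. It is the only $\pi$-periodic solution, because no nonzero combination of sine and cosine is $\pi$-periodic.

The admissible functions are thus exactly the $W_\nu$ with $\nu\ge|\mu|$. They exist if and only if $\mu$ is a measure, and then the least one is $W_{|\mu|}$.

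Finally, $\gamma=\frac13\mathbf 1+i\,e+i'e'$ and $e''=-e$, so $\gamma'=\mu\,e'$ and $\mu=\langle\gamma',e'\rangle$. Hence $\mu$ is a measure if and only if all three variations are finite. In that case
$$\operatorname{Var}(\gamma_\omega)=\int|\langle\mathbf 1_\omega,e'(t)\rangle|\,d|\mu|(t)=4\,W_{|\mu|}(\mathbf 1_\omega).$$
So some admissible $W$ satisfies (4) if and only if $\operatorname{Var}(\gamma_\omega)\le4I(\mathbf 1_\omega)$ for all $\omega$. When this holds, $I+W_{|\mu|}$ is the support function of the least representing set. $\square$
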